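# From Guaranteed to Differential Privacy: Near-Tight Conversion Bounds for Interval Observers of Bounded-Error LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval estimates can be released under *guaranteed privacy*, a deterministic bound on the distance between estimates computed from adjacent data, or under $(\epsilon,\delta)$-differential privacy. This paper bounds how much more the second requirement can cost. We consider linear time-invariant (LTI) plants with $n$ states that are stabilizable from the disturbance, a scalar released variable, and $\ell_2$ adjacency of infinite measurement sequences. Let $\epsilon\le1$ and $\delta\le\epsilon^2/1000$. The least asymptotic width of a causal differentially private observer lies between $1/8$ and $O(\sqrt{n\log 2n})$ times the best guaranteed privacy level at an adjacency radius enlarged by $\log(1/\delta)/\epsilon$. For fixed $\epsilon,\delta$, a factor of order $\sqrt n$ is necessary. If the width may exceed the guaranteed level only by a fixed, sufficiently small fraction, and $\delta\ge e^{-n}$, then the worst-case enlargement of the radius is $\Theta(n\sqrt{\log(1/\delta)}/\epsilon)$. These factors do not depend on the horizon, the number of sensors or the time constants. We prove that the observers exist, without claiming an efficient implementation.

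## I. Introduction

An operator who monitors a safety-critical system often has to publish bounds that hold with certainty. When the measurements come from individuals or firms, the published bounds should also protect them. The two demands conflict, since protection usually requires noise, and an interval that is always correct must cover the worst effect of that noise over the lifetime of the system. This paper quantifies the conflict for bounded-error LTI plants.

*Literature Review.* Differential privacy [2] was brought to filtering by Le Ny and Pappas [3]. Gaussian and Laplace noises are unbounded, so they do not yield guaranteed intervals. Degue and Le Ny [4] added truncated Laplace noise to the input of an interval observer, under $\ell_1$ adjacency. Dawoud et al. [5] used numerically optimized noise and zonotopes. Both designs treat the added noise as one more bounded sensor error. Dagan and Kur [6] showed that independent bounded noise is order-optimal for finitely many queries, over a wide range of parameters.

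Khajenejad and Martínez [1] proposed guaranteed privacy for interval observers as a deterministic alternative. In a simulation, their design gave narrower intervals than a variant of [4]. This leaves open whether the advantage belongs to the privacy notion or to the designs that were compared.

The closest technical result known to us comes from discrepancy theory. The proof of the Euclidean Steinitz–Bergström theorem [7], which builds on work of Guo, Fang and Lu, constructs an input density with small energy in each coordinate direction that keeps all states of a lossless filter of order $d$ within $O(\sqrt d)$. Our problem requires every $\ell_2$ direction. Moreover, only the order of the *plant* is given, and $\ell_1$-optimal designs can have much higher order [8].

*Contributions.* We compare the two notions over all causal mechanisms, for a scalar release, $\ell_2$ adjacency and a plant that is stabilizable from its disturbance. Let $\mathsf{GP}(\rho)$ be the best asymptotic guaranteed privacy level at radius $\rho$, and $\mathsf{DP}(\rho)$ the best asymptotic width under differential privacy. Put $L=\log(1/\delta)$. For $\epsilon\le1$ and $\delta\le\epsilon^2/1000$ we prove

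$$\tfrac18\,\mathsf{GP}(\rho L/\epsilon)\le\mathsf{DP}(\rho)\le O\big(\sqrt{n\log 2n}\big)\,\mathsf{GP}(\rho L/\epsilon).$$

If also $\delta\ge e^{-n}$, then for every $\eta>0$,

$$\mathsf{DP}(\rho)\le(1+\eta)\,\mathsf{GP}\Big(O\big(n\sqrt L/(\epsilon\eta)\big)\,\rho\Big).$$

The first upper bound is sharp up to $\sqrt{\log 2n}$ for fixed $\epsilon,\delta$. The second is sharp up to a constant for fixed small $\eta$. Since $\mathsf{GP}$ is the value of a convex program, that program determines $\mathsf{DP}$ within a factor depending only on $n$. In contrast, treating privacy noise as sensor error can lose an unbounded factor even for $n=1$ (Section VI). The main new step shows that an optimal $\ell_1/\mathcal H_2$ filter spends its energy on few time scales, whatever its order.

## II. Preliminaries

*Notation.* Logarithms are natural. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. For vectors and signals, $\|\cdot\|$ is the Euclidean or $\ell_2$ norm. Signals are extended by zero outside their domain, $S$ is the unit delay, and $(f*y)_k=\sum_{j\ge0}f_j^\top y_{k-j}$. A *body* is a bounded, origin-symmetric convex set with nonempty interior. Mutual information is denoted by $I(\cdot\,;\cdot)$.

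**Proposition 1 (Packing).** *Let $\mathcal A\subset\mathcal K$ be bodies in dimension at most $d$, and let $Q=\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal A$. Among more than $(1+2/r)^dQ$ points of $\mathcal K$, two differ by an element of $r\mathcal A$. In particular, among more than $3Q$ points two differ by an element of $2d\mathcal A$, and $\mathcal K\subset8dQ\mathcal A$.*

*Proof.* Otherwise the translates of $\frac r2\mathcal A$ by these points are disjoint subsets of $(1+\frac r2)\mathcal K$, which is impossible by volume. For the inclusion, take $x\in\mathcal K$ and the points $ix/q$, $0\le i\le q=\lceil3Q\rceil$. ∎

**Proposition 2** (Prékopa [9]). *Let $g$ have density proportional to $e^{-\|g\|^2/2}H(g)$, with $H$ even and log-concave. For a unit vector $a$, the density of $\langle a,g\rangle$ is $e^{-s^2/2}$ times an even log-concave function, which is therefore nonincreasing in $|s|$. In particular, $|\langle a,g\rangle|$ is stochastically dominated by the modulus of a standard Gaussian.*

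**Proposition 3** (Marton [10], applied conditionally). *Let $B$ be uniform on $\{\pm1\}^D$ and let $O$ take finitely many values. There is a coupling with a uniform $\varphi\in\{\pm1\}^D$, independent of $O$, such that $\mathbb E\langle B,\varphi\rangle\ge D-\sqrt{2D\,I(B;O)}$.*

## III. Problem Formulation

### A. System Assumptions

Consider the plant

$$x_{k+1}=Ax_k+Ww_k,\qquad y_k=Cx_k+Vv_k,\qquad z_k=\Gamma x_k,\tag{1}$$

with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$ and $z_k\in\mathbb R$. A *run* is a solution with $\|w_k\|_\infty\le1$, $\|v_k\|_\infty\le1$ and $|x_0|\le\overline x_0$ componentwise. General interval bounds reduce to this form by subtracting the response to their centers and scaling $W$ and $V$. **We assume throughout that $(A,W)$ is stabilizable.**

**Definition 1 (Interval Framer).** A framer is a causal, possibly randomized map from arbitrary signals $y$ to intervals $\mathcal Z_k(y)$ such that, on every run, almost surely $z_k\in\mathcal Z_k(y)$ for all $k$. Its *width* is $\limsup_k\sup_{\rm runs}\operatorname{ess\,sup}\operatorname{diam}\mathcal Z_k(y)$.

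### B. Guaranteed and Differential Privacy

Two signals are $\rho$-adjacent if $\|y-y'\|\le\rho$, the norm being taken over the entire horizon.

**Definition 2 (Guaranteed Privacy Level).** The level of a deterministic framer at radius $\rho$ is

$$\limsup_k\ \sup\{|q-q'|:q\in\mathcal Z_k(y),\ q'\in\mathcal Z_k(y'),\ \|y-y'\|\le\rho\}.$$

Its infimum over all deterministic framers is $\mathsf{GP}(\rho)$.

A framer that is weakly or strongly guaranteed private in the sense of [1], with distance parameter $\epsilon_0$, has level at most $e^{\epsilon_0}$.

**Definition 3 (Differential Privacy).** A map $\mathcal M$ is $(\epsilon,\delta)$-differentially private at radius $\rho$ if

$$\mathbb P[\mathcal M(y)\in\mathcal E]\le e^\epsilon\,\mathbb P[\mathcal M(y')\in\mathcal E]+\delta\tag{2}$$

for all $\rho$-adjacent $y,y'$ and all measurable sets $\mathcal E$ of output sequences. The infimum of the widths of such framers is $\mathsf{DP}(\rho)$.

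We always take $0<\epsilon\le1$, $0<\delta\le1/3$ and $L=\log(1/\delta)$. The lower bounds also assume $\delta\le\epsilon^2/1000$. In that case, applying (2) along $j=\lceil L/(8\epsilon)\rceil$ steps shows that signals at distance at most $\rho L/(8\epsilon)$ satisfy (2) with parameters

$$\epsilon'=L/8+1,\qquad\delta'=0.016,\tag{3}$$

because $j\delta e^{j\epsilon}\le e\,\delta^{3/4}/\epsilon\le0.016$.

**Problem 1.** Bound $\mathsf{DP}$ in terms of $\mathsf{GP}$, uniformly over plants with $n$ states, and determine the unavoidable loss in width and in radius.

## IV. Differentially Private Interval Observer Design

The design has three steps.

**(i)** We express $\mathsf{GP}$ as a convex filtering problem.

**(ii)** We construct a noise that is as private as Gaussian noise and obeys infinitely many hard constraints, provided that not too many involve any one sample.

**(iii)** We show that such constraints suffice to control the optimal filter at all times.

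### A. Framer Structure

A *trajectory* is a sequence $\psi=(p_j,f_j)$ in $\mathbb R^n\times\mathbb R^m$ that satisfies

$$r_j=p_j-C^\top f_j,\qquad p_{j+1}=A^\top r_j.$$

We call $f$ its *filter*. Its domain is $[0,\infty)$ unless stated otherwise. A trajectory on $[0,\lambda)$ has *endpoints* $p_0,p_\lambda$. For any sequence of pairs $(p_j,f_j)$ define

$$\beta(\psi)=2\sum_j\big(\|W^\top r_j\|_1+\|V^\top f_j\|_1\big),\qquad\|\psi\|=\beta(\psi)+\|f\|,\qquad J(\psi)=\beta(\psi)+\|f\|^2.$$

We call $J$ the *cost*, and a subscript restricts these quantities to a time window. If $p_0=\Gamma^\top$, substitution in (1) gives

$$z_k-(f*y)_k=r_k^\top x_0+\sum_{j<k}r_j^\top Ww_{k-1-j}-\sum_{j\le k}f_j^\top Vv_{k-j}.\tag{4}$$

If $\|\psi\|<\infty$, then $r_k\to0$. Indeed, when $A+WF$ is Schur stable,

$$r_{j+1}=(A+WF)^\top r_j-F^\top W^\top r_j-C^\top f_{j+1}$$

is a stable system with vanishing input.

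Let $g$ be a random signal with $|(f*g)_k|\le E$ for all $k$, almost surely. By (4),

$$\mathcal Z_k=\big(f*(y+\nu g)\big)_k+\big(\tfrac12\beta(\psi)+\nu E+|r_k|^\top\overline x_0\big)[-1,1]\tag{5}$$

is a framer of width $\beta(\psi)+2\nu E$. The trajectory may also depend on $k$, if it comes from a finite list. The width is then at most the largest of the corresponding values.

The first claim below is the classical modulus-of-continuity argument [11] in the present setting.

**Proposition 4 (Convex Characterization).** *For $R>0$,*

$$\mathsf{GP}(R)=\min\{\beta(\psi)+R\|f\|:p_0=\Gamma^\top\}.\tag{6}$$

*If $\delta\le\epsilon^2/1000$, then $\mathsf{DP}(\rho)\ge\frac18\mathsf{GP}(\rho L/\epsilon)$.*

*Proof.* Taking $\nu=0$ in (5) proves "$\le$" in (6). Let $\Delta_k(R)$ be the maximum of $2z_k$ over runs with $x_0=0$ and $\|(y_0,\dots,y_k)\|\le R/2$. By (4) and the minimax theorem,

$$\Delta_k(R)=\min_f\Big(2\sum_{j<k}\|W^\top r_j\|_1+2\sum_{j\le k}\|V^\top f_j\|_1+R\|f\|\Big).$$

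If $\liminf_k\Delta_k(R)$ is finite, take a pointwise limit of minimizers along a subsequence attaining it. Fatou's lemma bounds the right side of (6) by this lower limit.

Now compare a maximizing run with its negative. By causality we may truncate both measurement signals after time $k$, which makes them $R$-adjacent. Hence the supremum in Definition 2 is at least $\Delta_k(R)$, and (6) follows.

For a differentially private framer take $R=\rho L/(8\epsilon)$. The event $z_k\in\mathcal Z_k$ has probability one under the first run. By (3) it has positive probability under the second, where $-z_k\in\mathcal Z_k$ as well. Thus $\mathsf{DP}(\rho)\ge\mathsf{GP}(R)$, and (6) gives $\mathsf{GP}(R)\ge\mathsf{GP}(8R)/8$. ∎

### B. Bounded Privacy Noise

A *dictionary with spacing $H$* is a finite set $\mathcal D$ of filters supported in a window $[0,\lambda)$. Its *load* is $|\mathcal D|\lceil\lambda/H\rceil$.

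**Lemma 1 (Local Constraints).** *Take countably many dictionaries $\mathcal D_i$, with spacings $H_i$ and loads at most $N_i$, and weights $\mathsf w_i>0$ with $\sum_i\mathsf w_i\le1$. There is a random signal $g$ such that $y\mapsto y+\nu g$, with $\nu=\rho\sqrt{2L}/\epsilon$, is $(\epsilon,\delta)$-differentially private at radius $\rho$, and almost surely*

$$|(e*g)_t|\lesssim\|e\|\sqrt{\log(N_i/\mathsf w_i)+L}\qquad\text{for all }i,\ e\in\mathcal D_i,\ t\in H_i\mathbb Z.$$

*Proof.* Normalize each nonzero functional $g\mapsto(e*g)_t$ to a unit vector $a$, and give it the threshold $t_a=\sqrt{2\log(100N_i/(\mathsf w_i\delta^2))}\ge1$. Each time instant lies in the support of at most $N_i$ vectors coming from $\mathcal D_i$. By Cauchy–Schwarz, for every $u\in\ell_2$,

$$\sum_ae^{-t_a^2/2}\langle a,u\rangle^2\le\delta^2\|u\|^2/100.\tag{7}$$

First fix a finite horizon and finitely many vectors $a$ supported in it. Let $h(s)$ equal $1$ for $s\le0$, $\cos^4(\pi s/2)$ on $[0,1]$, and $0$ afterwards. Put

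$$U_a(g)=-\log h(|\langle a,g\rangle|-t_a),\qquad U=\sum_aU_a.$$

These functions are even and convex. Give $g$ the density proportional to $e^{-\|g\|^2/2-U(g)}$, so that $|\langle a,g\rangle|\le t_a+1$.

On $(0,1)$ we have $(-\log h)''=\pi^2\sec^2(\pi s/2)$. Proposition 2, applied with $U_a$ omitted from the density, gives

$$\mathbb E\,\partial_u^2U_a\le\langle a,u\rangle^2\,\frac{2e^{-t_a^2/2}\int_0^1\pi^2\cos^2(\pi s/2)\,ds}{\int_{-1}^1e^{-s^2/2}ds}\le6e^{-t_a^2/2}\langle a,u\rangle^2.$$

Since $e^{-U}$ has a bounded Lipschitz gradient, we may integrate by parts:

$$\mathbb E(\partial_uU)^2=\mathbb E\,\partial_u^2U-\mathbb E[\langle g,u\rangle\partial_uU],\qquad\mathbb E[\langle g,u\rangle\partial_uU]=\|u\|^2-\mathbb E\langle g,u\rangle^2.$$

The last quantity is nonnegative by Proposition 2. With (7), this yields $\mathbb E|\partial_uU|\le\delta\|u\|/4$.

Let $\|u\|\le\epsilon/\sqrt{2L}\le1/\sqrt2$. Proposition 2 also gives $\mathbb E(\langle g,u\rangle-\epsilon)_+\le\delta/(2\sqrt\pi)$. Hence $P(s)=\mathbb P[g+su\in\mathcal E]$ satisfies

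$$P'(s)=\mathbb E\big[\mathbf 1_{\mathcal E}(g+su)\,(\langle g,u\rangle+\partial_uU)\big]\le\epsilon P(s)+\delta/2.$$

Therefore $P(1)\le e^\epsilon P(0)+\delta$.

Now exhaust the horizon and the constraints. All coordinates have variance at most one, so a subsequence of the laws converges weakly in the product topology. Each constraint is closed and survives the limit. The privacy inequality passes to the limit for continuous $[0,1]$-valued functions of finitely many coordinates, and then to all Borel sets by approximation. Finally take $u=(y-y')/\nu$. ∎

### C. Structure of the Optimal Filter

Fix $R>0$. If $\mathsf{GP}(R)=\infty$, the bounds below are vacuous. If $\mathsf{GP}(R)=0$, then (6) gives a data-independent framer of width zero. Otherwise rescale $y$ and $z$ so that $R=\mathsf{GP}(R)=1$. The adjacency radius becomes the original ratio $\rho/R$.

Let $|p|_*$ be the least value of $\|\psi\|$ over trajectories starting at $p$. Finite infima of $\|\psi\|$ and of $J$ are attained, by pointwise compactness and Fatou's lemma. We work on the subspace where $|p|_*$ is finite, modulo the states with $|p|_*=0$, which can be added at no cost. The unit ball $\mathcal B$ of $|\cdot|_*$ is then a body in dimension at most $n$.

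Call $\psi$ *optimal* if it minimizes $J$ for its initial state and $J(\psi)\le1$. Every $p\in\mathcal B$, including $\Gamma^\top$, has an optimal trajectory, and such a trajectory has $\|\psi\|\le2$. By convexity, every $\psi'$ of finite cost with the same initial state satisfies

$$\beta(\psi')-\beta(\psi)+2\langle f,f'-f\rangle\ge0,\quad\text{that is,}\quad J(\psi')-J(\psi)\ge\|f'-f\|^2.\tag{8}$$

A *segment* of $\psi$ is its restriction to a window, shifted to start at $0$.

**Lemma 2 (Few Shapes).** *Consider segments of an optimal trajectory that have a common length and cost at most $c$. If their filters are pairwise more than $s$ apart, where $0<s\le\sqrt c$, then there are at most $(27c/s^2)^{2n}$ of them.*

*Proof.* Let $\mathcal K\subset\mathbb R^{2n}$ be the symmetric convex hull of their endpoint pairs. Every point of $\mathcal K$ is the endpoint pair of a trajectory of cost at most $c$. Put $r=s^2/(9c)$ and suppose there are more segments than claimed.

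By Proposition 1, two of them, $d$ and $d'$, have endpoint pairs differing by an element of $r\mathcal K$. Say $J(d')\le J(d)$. For some $d''$ of cost at most $c$, the trajectory $d'+rd''$ has the endpoints of $d$. Its cost is at most $J(d)+3rc$. Splice it into $\psi$ in place of $d$. By (8), the filters of $d$ and $d'$ are within $\sqrt{3rc}+r\sqrt c\le s$, a contradiction. ∎

For $0<\theta\le1/2$ define the *slow sets*

$$\mathcal S_H=\{p:\text{ some trajectory }q\text{ from }p\text{ has }\|q\|_{[0,H)}\le\theta\text{ and }\|q\|\le2\}.$$

These are the states from which one can wait $H$ steps almost for free. They are bodies, they decrease with $H$, and

$$\theta\mathcal B\subset\mathcal S_H\subset2\mathcal B.\tag{9}$$

If an optimal trajectory has $J_{[t,t+H)}\le\theta^2/4$, then $p_t\in\mathcal S_H$. The next lemma says that a segment between slow states can be exchanged for delayed copies of itself.

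**Lemma 3 (Postponement).** *Let $d$ be a trajectory on $[0,\lambda)$ with $\|d\|\le4$ and both endpoints in $K\mathcal S_H$, where $K\ge1$. There are $u_1,u_2,\ldots\in8K\mathcal B$ with the following property. If $j\le H/\lambda$ and $u_j=\sum_{i<j}\kappa_iu_i+u$, then some trajectory $\zeta$ on $[0,j\lambda)$, with endpoints $0$ and $-u$, satisfies*

$$\Big\|\zeta+d-\sum_{i<j}\kappa_iS^{(j-i)\lambda}d\Big\|\le2K\theta(1+\|\kappa\|_1).\tag{10}$$

*Proof.* Take trajectories $q,q'$ from the two endpoints of $d$, each of norm at most $K\theta$ on $[0,H)$ and at most $2K$ in total. Then $a=d+S^\lambda q'-q$ is a trajectory from $0$, with $\|a\|\le8K$ and $\|a-d\|_{[0,H)}\le2K\theta$. Let $u_i$ be its state at time $i\lambda$. Restrict $\zeta=-a+\sum_{i<j}\kappa_iS^{(j-i)\lambda}a$ to $[0,j\lambda)$. ∎

Fix an optimal $\psi$ and an integer $M\ge4$. Define the *scales* $I_{-1}=\emptyset$, $I_0=[0,M^2)$ and $I_b=[M^b,M^{b+2})$ for $b\ge1$. Put

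$$\sigma_b=\|f\|_{I_b},\qquad c_b=J_{I_{b-1}\cup I_b\cup I_{b+1}}(\psi).$$

Then $\sigma_b^2\le c_b\le1$, $\sum_b\sigma_b^2\le2$ and $\sum_bc_b\le4$. Scales with $\sigma_b=0$ are ignored below.

**Lemma 4 (Few Active Scales).** *For $\alpha,\gamma\in(0,1]$,*

$$\#\{b:\sigma_b^2\ge\gamma,\ \sigma_b^2\ge\alpha c_b\}\lesssim n\Big(1+\frac{n\log(2/\alpha)+\log(1/\gamma)}{\log M}\Big).$$

*Proof.* Take $\theta=(\gamma/(200n))^2$ and $X=\lceil(5/\alpha)^n\theta^{-3}\rceil$, and let $r$ be the least integer with $M^r\ge X$. We claim that every counted $b>r$ satisfies

$$\operatorname{vol}\mathcal S_{M^{b-1-r}}>\theta^{-1/2}\operatorname{vol}\mathcal S_{M^{b+3+r}}.\tag{11}$$

By (9), at most $4n$ such drops occur over nonoverlapping ranges. The claim thus bounds the count by $O(nr)$, which is the assertion.

Suppose (11) fails. Each of $[M^{b-1},M^b)$ and $[M^{b+2},M^{b+3})$ contains at least $X\ge4/\theta^2$ disjoint windows of length $M^{b-1-r}$. In each, choose a window of cost at most $\theta^2/4$, and call the starting times $T$ and $T'$. Then $p_T,p_{T'}\in\mathcal S_{M^{b-1-r}}$. By Proposition 1 they lie in $K\mathcal S_H$, with $K=8n\theta^{-1/2}$ and $H=M^{b+3+r}$.

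Apply Lemma 3 to the segment $d$ on $[T,T')$. Its length satisfies $X\lambda\le H$. Its filter has norm $\sigma\ge\sigma_b$, and $\beta(d)\le c_b\le\sigma^2/\alpha$.

Call an integer $h\ge1$ *bad* if $\|f\|_{[T+h\lambda,T'+h\lambda)}>\sigma/4$. At most $16/\gamma$ integers are bad. Greedy selection therefore gives $\mathcal I\subset\{1,\dots,X\}$ with no bad difference and $|\mathcal I|\ge\gamma X/17$. For $j\in\mathcal I$, let $\mathcal K_j$ be the convex hull of $\theta\mathcal B$ and the points $\pm u_i$ with $i\in\mathcal I$, $i<j$.

If $u_j\notin(1+\alpha/2)\mathcal K_j$, then $(1-\alpha/5)u_j+(\alpha/5)\mathcal K_j$ is disjoint from $\mathcal K_j$. Adding $u_j$ then multiplies the volume of the hull by at least $1+(\alpha/5)^n$. All hulls lie in $8K\mathcal B$, so this happens at most $2n(5/\alpha)^n\log(8K/\theta)<\gamma X/17$ times. Hence some $j\in\mathcal I$ has

$$u_j=\sum_{i\in\mathcal I,\ i<j}\kappa_iu_i+u,\qquad\|\kappa\|_1\le1+\alpha/2,\qquad|u|_*\le3\theta/2.$$

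Continue $\zeta$ from $-u$ by a trajectory of norm $|u|_*$, and apply (8) to $\psi'=\psi+S^T\zeta$. Up to the error (10) and this continuation, $\psi'$ removes $d$ and inserts copies of it at delays that are not bad. Therefore

$$0\le\tfrac\alpha2\beta(d)-2\sigma^2+2\cdot\tfrac32\cdot\tfrac{\sigma^2}4+13K\theta\le-\tfrac34\gamma+0.52\gamma<0,$$

a contradiction. ∎

### D. Conversion with Nearly Unchanged Width

**Theorem 1 (Loss in Radius).** *There is an absolute constant $c_1$ such that, for every plant (1) with $(A,W)$ stabilizable, all $0<\epsilon\le1$, $0<\delta\le1/3$ and all $\rho,R>0$,*

$$\mathsf{DP}(\rho)\le\Big(1+c_1\Lambda\frac\rho R\Big)\mathsf{GP}(R),\qquad\Lambda=\frac{\sqrt{nL(n+L)}}\epsilon.$$

*In particular, $\mathsf{DP}(\rho)\le(1+\eta)\mathsf{GP}(c_1\Lambda\rho/\eta)$ for every $\eta>0$.*

*Proof.* We cut an optimal $\psi$ along nested time grids, as in the tree mechanism [12], and use chaining [13] at each scale. The first two steps hold for every $M\ge4$.

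*Step 1: pieces.* Put $T_0=0$. For $b\ge1$, choose by averaging $T_b\in\{M^b,2M^b,\dots,(M-2)M^b\}$ such that

$$J_{[T_b,T_b+2M^b)}(\psi)\le2/(M-2).\tag{12}$$

For a time $k$, let $a_b(k)\in[T_b,T_b+M^b)$ be congruent to $k$ modulo $M^b$. The *piece* at scale $b$ is the segment on $[a_b(k),a_{b+1}(k))\subset I_b$. If $e_{b,k}$ is its filter, then

$$(f*g)_k=\sum_b(e_{b,k}*g)_{k-a_b(k)},\qquad k-a_b(k)\in M^b\mathbb Z.$$

As $k$ varies, there are finitely many pieces at scale $b$. Their lengths are multiples of $M^b$ below $M^{b+2}$, so they take at most $M^2$ values.

*Step 2: links.* Put $\mathcal N_{b,0}=\{0\}$. For $r\ge1$ and $s=2^{-r}\sigma_b$, let $\mathcal N_{b,r}$ be a maximal set of pieces whose filters are pairwise more than $s$ apart. Lemma 2 gives

$$|\mathcal N_{b,r}|\le M^2(27c_b/s^2)^{2n}.\tag{13}$$

Assign to each element of $\mathcal N_{b,r}$ a nearest *parent* in $\mathcal N_{b,r-1}$. Call the difference of their filters a *link* of level $r$. It has norm at most $2s$. Every $e_{b,k}$ is a finite sum of links, at most one from each level.

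The links of scale $b$ and level $r$ form a dictionary with spacing $M^b$ and load at most $M^2|\mathcal N_{b,r}|$. Give it weight $\mathsf ws^2$, where $0<\mathsf w\le1$. These weights sum to at most $\mathsf w$. For every link $e$ and $t\in M^b\mathbb Z$, Lemma 1 yields

$$|(e*g)_t|\lesssim s\sqrt{n\log(2c_b/s^2)+\log(M/(\mathsf ws))+L}.\tag{14}$$

*Step 3: summation.* Take $M=2^{n+1}$. The bound in Lemma 4 becomes $O(n\log(2/\alpha)+\log(1/\gamma))$. Taking $\alpha=\gamma$ and summing over dyadic $\gamma$ gives $\sum_b\sigma_b^{1/2}\lesssim n$.

For $i\ge0$, consider the scales with $2^{-i-1}<\sigma_b^2/c_b\le2^{-i}$. Those with $\sigma_b\ge2^{-i}e^{-n}$ number $O(n(i+1))$, and their $\sigma_b^2$ sum to at most $4\cdot2^{-i}$. By Cauchy–Schwarz their $\sigma_b$ sum to $O(\sqrt{n(i+1)2^{-i}})$. For $l\ge0$, those with $e^{-l-1}\le2^ie^n\sigma_b<e^{-l}$ number $O(n(i+1)+l)$. Over all $l$, they contribute $O((i+1)2^{-i})$. Multiplying by $\sqrt{i+2}$ and summing over $i$, we obtain

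$$\sum_b\sigma_b\sqrt{\log(2c_b/\sigma_b^2)}\lesssim\sqrt n.$$

Now sum (14) over $r$ and $b$, using $\sigma\sqrt{\log(1/\sigma)}\le\sigma^{1/2}$. This gives

$$|(f*g)_k|\lesssim\sqrt{n\big(n+L+\log(1/\mathsf w)\big)}\qquad\text{for all }k.\tag{15}$$

Take $\mathsf w=1$ and use (5) with the optimal trajectory from $\Gamma^\top$. Here $\beta(\psi)\le1$ and $\nu=(\rho/R)\sqrt{2L}/\epsilon$. The framer is a function of $y+\nu g$, so it is differentially private. Undoing the scaling proves the theorem. ∎

**Remark 1.** For $n_z$ released variables, give each its own optimal trajectory and $\mathsf w=1/n_z$. One noise signal then serves all of them. By (15), Theorem 1 holds for all coordinates simultaneously when $n_z\le2^n$, with a larger $c_1$.

### E. Conversion at a Dimension-Free Radius

The factor $n$ above is the product of $\sqrt n$ for the scales and $\sqrt n$ for the shapes at each scale. If $\beta$ may grow, most differences between shapes can be postponed and spread out until their energy is negligible.

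**Theorem 2 (Loss in Width).** *Under the assumptions of Theorem 1, with $\ell=\log2n$,*

$$\mathsf{DP}(\rho)\lesssim\Big(\sqrt{n\ell}+\frac{\rho}{\epsilon R}\sqrt{nL(L+\ell)}\Big)\mathsf{GP}(R).$$

*In particular, $\mathsf{DP}(\rho)\lesssim\sqrt{n\log2n}\;\mathsf{GP}(\rho L/\epsilon)$.*

*Proof.* Take $\theta=(2n)^{-10}$ and $M=\theta^{-3}$. Use the pieces and links above for the optimal $\psi$ from $\Gamma^\top$. We will apply Lemma 1 once, to four groups of dictionaries, each of total weight at most $1/4$. Lemma 4 with $\alpha=\gamma$ gives

$$\#\{b:\sigma_b^2\ge\gamma\}\lesssim n^2\log(2/\gamma).\tag{16}$$

*Step 1: small links.* Let $r(b)$ be the least $r\ge0$ with $2^{-r}\sigma_b\le\theta$, and write $\mathcal N_b=\mathcal N_{b,r(b)}$. Each $e_{b,k}$ is the filter of an ancestor $d_{b,k}\in\mathcal N_b$ plus links of levels $r>r(b)$. These links form the first group. By (14) and (16), their contribution to $|(f*g)_k|$ is

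$$\lesssim\sum_{i\ge0}n^2(\ell+i)\,2^{-i}\theta\sqrt{n(\ell+i)+L}\lesssim\sqrt L.$$

The ancestor is zero unless $b\in\mathcal J=\{b:\sigma_b>\theta\}$. By (16) and (13), $|\mathcal J|\lesssim n^3$ and $\log|\mathcal N_b|\lesssim n^2$.

*Step 2: representatives.* By (12), both endpoints of a piece at scale $b\ge1$ lie in $\mathcal S_{M^b}$. Put

$$Q_b=\operatorname{vol}\mathcal S_{M^b}/\operatorname{vol}\mathcal S_{M^{b+3}}.$$

By (9), $\sum_b\log Q_b\le33n\ell$. For $b\in\mathcal J\setminus\{0\}$, we assign to each $d\in\mathcal N_b$ a representative $\bar d$ of the same length, such that $d-\bar d$ has endpoints in $K\mathcal S_{M^{b+3}}$ with $K=16n^2$.

- If $Q_b\le2n$, Proposition 1 allows $\bar d=0$.
- Otherwise, for each length, take a maximal family of pieces in $\mathcal N_b$ whose endpoint pairs have all mutual differences outside $4n(\mathcal S_{M^{b+3}}\times\mathcal S_{M^{b+3}})$. By Proposition 1 in dimension $2n$, it has at most $3Q_b^2$ members. By maximality it contains the required representatives.

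At scale $0$ there are at most $M^2$ pieces, and we put $\bar d=d$.

Thus at most $33n+1$ scales have nonzero representatives. Their filters form the second group, with loads at most $3M^4Q_b^2$ and equal weights. By Lemma 1 and Cauchy–Schwarz, their total contribution is

$$\lesssim\sum_{\text{these }b}\sigma_b\sqrt{\log Q_b+\ell+L}\lesssim\sqrt{n(\ell+L)}.$$

*Step 3: spreading the differences.* For $b\in\mathcal J\setminus\{0\}$ and $d\in\mathcal N_b$, apply Lemma 3 to $d-\bar d$ with $H=M^{b+3}$. All $j\le M$ are allowed. Use coordinates in an Auerbach basis of $|\cdot|_*$, that is, a basis of unit vectors in which every coordinate of $p$ has modulus at most $|p|_*$. In these coordinates $\|u_i\|\le8K\sqrt n$.

Let $\Sigma_j=\theta^2I+\sum_{i<j}u_iu_i^\top$. The usual determinant argument (see, e.g., [14]) gives

$$\prod_{j\le M}\big(1+u_j^\top\Sigma_j^{-1}u_j\big)=\frac{\det\Sigma_{M+1}}{\det\Sigma_1}\le\big(1+64K^2nM/\theta^2\big)^n.$$

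So some $j\le M$ has $u_j^\top\Sigma_j^{-1}u_j\lesssim n\ell/M$. Put $\kappa_i=u_i^\top\Sigma_j^{-1}u_j$ and $u=\theta^2\Sigma_j^{-1}u_j$. Then $u_j=\sum_{i<j}\kappa_iu_i+u$ and $\|\kappa\|^2+\|u\|^2/\theta^2=u_j^\top\Sigma_j^{-1}u_j$. Hence

$$\|\kappa\|\lesssim\theta,\qquad\|\kappa\|_1\lesssim\sqrt{n\ell},\qquad\|u\|\lesssim\theta.$$

Continue the resulting $\zeta$ from $-u$ by a linear combination of fixed optimal trajectories from the basis vectors, with coefficients $O(\theta)$. Call the whole trajectory $\zeta_d$. By (10),

$$\beta(\zeta_d)\lesssim\sqrt{n\ell}\,c_b+n^3\theta.\tag{17}$$

The filter of $\zeta_d$ is the sum of the filter of $\bar d-d$, a remainder supported in $[0,M^{b+3})$, and the filter of the continuation. The delayed copies in (10) have disjoint supports, so the remainder has norm at most $2\|\kappa\|+2K\theta(1+\|\kappa\|_1)\lesssim n^3\theta$.

The remainders form the third group, with one dictionary of spacing $M^b$ per scale and equal weights. The logarithms of their loads are $O(n^2)$, so together they contribute $O(n^7\theta\sqrt L)$. The fourth group consists of the dictionaries that give (15) for each basis trajectory, with $\mathsf w=1/(4n)$. The continuations then contribute $O(n^5\theta\sqrt L)$. Both amounts are $O(\sqrt L)$.

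*Step 4: the observer.* At time $k$ use the trajectory

$$\psi^{(k)}=\psi+\sum_{b\in\mathcal J\setminus\{0\}}S^{a_b(k)}\zeta_{d_{b,k}}.$$

It starts at $\Gamma^\top$ and ranges over a finite list. By (17), $\beta(\psi^{(k)})\lesssim\sqrt{n\ell}$. Its filter is the sum of the small links, representatives, remainders and continuations, so $|(f^{(k)}*g)_k|\lesssim\sqrt{n(\ell+L)}$. Now apply (5). The last assertion follows with $R=\rho L/\epsilon$. ∎

## V. Accuracy Analysis

We now show that the dependence on $n$ is needed for all mechanisms, including nonlinear ones with unlimited memory. The plants will encode path sums on a tree. Trees are a known obstruction in prefix discrepancy [15], and the use of (3) to gain the factor $\sqrt L$ follows [16].

Take a rooted $q$-ary tree whose nonroot nodes lie on levels $N,\dots,1$, with the leaves on level $1$. Every nonroot node $\mathsf v$ carries a vector $B_{\mathsf v}\in\{\pm1\}^D$. For a leaf $\mathsf v$ and $\varphi\in\{\pm1\}^D$, let $F(\mathsf v,\varphi)$ be the sum of $\langle B_{\mathsf u},\varphi\rangle$ over the $N$ nonroot nodes $\mathsf u$ on the path to $\mathsf v$.

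**Lemma 5 (Path Sums).** *Let $\delta\le\epsilon^2/1000$ and $d=\lceil20L\rceil$. For all $N,D\ge1$ there is a $q$ for which no randomized map $B\mapsto X$ has both of these properties:*

1. *Almost surely $|X(\mathsf v,\varphi)-F(\mathsf v,\varphi)|\le ND/4$ for all leaves $\mathsf v$ and all $\varphi$.*
2. *Inputs differing in at most $d$ signs satisfy (2) with the parameters (3).*

*Proof.* Suppose such a map exists. Round $X$ to multiples of $1/50$, which leaves an error of at most $0.26ND$. Put $h_{\mathsf v}=-X(\mathsf v,\cdot)$ at the leaves, and elsewhere

$$h_{\mathsf u}(\varphi)=\max_{\mathsf v\text{ child of }\mathsf u}\big(\langle B_{\mathsf v},\varphi\rangle+h_{\mathsf v}(\varphi)\big).$$

Then $h_{\rm root}\le0.26ND$. All these functions lie in a finite set $\mathcal H$ that depends only on $N$ and $D$. Choose $q\ge100\log|\mathcal H|$ divisible by $d$, and let $B$ be uniform.

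Fix all signs outside a block of $d$ signs. The likelihood ratio between the law of $X$ given the block and its average law is at most $2^d$. By property 2, it exceeds $2e^{\epsilon'}$ with probability at most $2\delta'$ under the former law. So the conditional information that $X$ gives about the block is at most

$$\epsilon'+\log2+2\delta'd\log2\le0.05d.$$

Fix an internal node $\mathsf u$. Let $O$ consist of $X$ and all signs except those of the children of $\mathsf u$. Split the children's signs into blocks of size $d$. Independence of the signs and the chain rule give

$$\sum_{\mathsf v\text{ child of }\mathsf u}I(B_{\mathsf v};O,h_{\mathsf u})\le0.05qD+\log|\mathcal H|\le0.06qD.$$

For each child $\mathsf v$, the function $h_{\mathsf v}$ is determined by $O$. Proposition 3 provides a uniform $\varphi$ independent of $(O,h_{\mathsf u})$. Write $\bar h$ for the average of $h$ over $\{\pm1\}^D$. Then

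$$\mathbb E[\bar h_{\mathsf u}-\bar h_{\mathsf v}]=\mathbb E[h_{\mathsf u}(\varphi)-h_{\mathsf v}(\varphi)]\ge\mathbb E\langle B_{\mathsf v},\varphi\rangle\ge D-\sqrt{2D\,I(B_{\mathsf v};O,h_{\mathsf u})}.$$

On average over the children, this is at least $(1-\sqrt{0.12})D\ge0.65D$. At a leaf $\bar h_{\mathsf v}\ge-0.26ND$, since $F$ has mean zero in $\varphi$. Summing over the levels gives $\mathbb E\bar h_{\rm root}\ge0.39ND$, a contradiction. ∎

**Theorem 3 (Lower Bounds).** *There is an absolute $c_2>0$ with the following property. Let $n\ge4$, $\rho>0$, $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/1000$. Each statement below holds for some plant (1) with $n$ states, $(A,W)$ stabilizable, $\mathsf{GP}$ finite and $\mathsf{DP}(\rho)>0$.*

*(i) $\mathsf{DP}(\rho)\ge c_2\sqrt{n/L}\;\mathsf{GP}(\rho L/\epsilon)$ and $\mathsf{DP}(\rho)\ge c_2(\sqrt{nL}/\epsilon)\,\mathsf{GP}(\rho)$.*

*(ii) $\mathsf{DP}(\rho)\ge(1+c_2)\,\mathsf{GP}(c_2n\sqrt L\,\rho/\epsilon)$. This plant has $O(n^2)$ sensors.*

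*Proof.* By scaling $y$, assume $\rho=300\epsilon/\sqrt L$. Let $N=\lfloor n/4\rfloor$, take $\overline x_0=\mathbf 1$, and fill unused dimensions with decoupled stable states. Take $D=1$ in (i), $D=N$ in (ii), and $q$ from Lemma 5. Put $\tau_i=\tau_1(2q)^{i-1}$ for a large integer $\tau_1$. Both plants contain the states

$$\xi^i_{k+1}=(1-1/\tau_i)\xi^i_k+\omega^i_k/\tau_i,\qquad\omega^i_{k+1}=w^i_k,\qquad1\le i\le N.$$

The response of $\xi^i$ to $\omega^i$ is $\alpha_i(j)=\tau_i^{-1}(1-1/\tau_i)^{j-1}$ for $j\ge1$. It has sum $1$, mean $\tau_i$, squared norm at most $1/\tau_i$, and mass at most $e^{-5}$ beyond $5\tau_i$.

Give each level-$i$ node a time window of length $10\tau_i$, so that its children's windows partition its second half. Place the level-$N$ windows consecutively, starting arbitrarily late. In both constructions, flipping one sign will change $y$ by at most $2\sqrt{10}$ in norm, and different signs will affect disjoint entries. Since $2\sqrt{10d}\le\rho L/(8\epsilon)$, every function of a private framer's output has property 2 of Lemma 5.

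*(i)* Let $y^i_k=\tau_i^{-1/2}\omega^i_k$ and $z_k=N^{-1}\sum_i\xi^i_k$. The filter with components $\tau_i^{1/2}\alpha_i/N$ recovers $z$ up to a vanishing transient. Hence $\mathsf{GP}(R)\le R/\sqrt N$.

Set $\omega^i=B_{\mathsf v}$ on the window of each level-$i$ node $\mathsf v$, and zero elsewhere. Start from $\xi_0=0$. At a time $k$ in the second half of the window of a leaf $\mathsf v$,

$$|Nz_k-F(\mathsf v,1)|\le2e^{-5}N.$$

If a private framer had width below $0.4$, then $N\varphi$ times its center would have property 1. Thus $\mathsf{DP}(\rho)\ge0.4$, which proves (i).

*(ii)* Choose $\vartheta_1,\dots,\vartheta_N$ such that $2\pi,\vartheta_1,\dots,\vartheta_N$ are rationally independent. Put

$$\chi_h(j)=\operatorname{sgn}\cos(\vartheta_hj),\qquad\gamma_{ih}=\sum_{j\ge1}\alpha_i(j)\chi_h(j)e^{-\mathrm i\vartheta_hj}.$$

By equidistribution and minimality of the torus rotation, the following hold for large $\tau_1$:

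- $|\gamma_{ih}-2/\pi|\le0.01$.
- The set $\{j:|\cos\vartheta_hj|\le0.02\}$ has $\alpha_i$-mass at most $0.02$.
- For each $\varphi$, any $5\tau_1$ consecutive times include a $k$ with $|\cos\vartheta_hk-\varphi_h|\le0.01$ for all $h$.

Add $N$ complex states $s^h_{k+1}=e^{\mathrm i\vartheta_h}s^h_k+\mu\tilde w^h_k$, where $\mu=10^{-5}/(2\tau_N)$ and the real and imaginary parts of $\tilde w^h_k$ lie in $[-1,1]$. Define

$$y^{ih}_k=\tau_i^{-1/2}(\operatorname{Re}s^h_k+v^{ih}_k),\qquad\bar y^i_k=\omega^i_k-\frac1N\sum_h\tilde v^{ih}_k,$$

$$z_k=\frac1N\sum_i\xi^i_k+\frac1{N^2}\sum_{i,h}\operatorname{Re}(\gamma_{ih}s^h_k).$$

The sensor errors obey $|v^{ih}_k|+|\tilde v^{ih}_k|\le1$. This set is a linear image of a square, so the plant has the form (1). It is stabilizable from its disturbance. Consider the estimate

$$\hat z_k=\frac1N\sum_{i,j}\alpha_i(j)\bar y^i_{k-j}+\frac1{N^2}\sum_{i,h,j}\alpha_i(j)\chi_h(j)\tau_i^{1/2}y^{ih}_{k-j}.$$

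Its filter has norm at most $\sqrt2/N$. Since $|s^h_{k-j}-e^{-\mathrm i\vartheta_hj}s^h_k|\le\sqrt2\mu j$, we have, uniformly over runs as $k\to\infty$,

$$\Big|z_k-\hat z_k-\frac1{N^2}\sum_{i,h,j}\alpha_i(j)\big(\tilde v^{ih}_{k-j}-\chi_h(j)v^{ih}_{k-j}\big)\Big|\le10^{-5}+o(1).\tag{18}$$

Consequently $\mathsf{GP}(10^{-4}N)\le2.0002$. It remains to prove $\mathsf{DP}(\rho)\ge2.001$.

Take the data $\bar y=0$ and $y^{ih}=\tau_i^{-1/2}Y^{ih}$. Here $Y^{ih}_t=0.01B_{\mathsf v,h}\cos\vartheta_ht$ on the window of each level-$i$ node $\mathsf v$, and $Y^{ih}_t=0$ elsewhere. For a fixed late time $k$, these data are produced by both of the runs

$$s^h_t=\pm\min(\mu t,\tfrac12)e^{\mathrm i\vartheta_h(t-k)},\qquad v^{ih}=Y^{ih}-\operatorname{Re}s^h,$$

$$\tilde v^{ih}=\pm(1-|v^{ih}|),\qquad\omega^i=\frac1N\sum_h\tilde v^{ih}.$$

For $k-j\ge1/(2\mu)$ we have $\mp\chi_h(j)v^{ih}_{k-j}\ge\frac12|\cos\vartheta_hj|-0.01$. Hence

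$$\pm\big(\tilde v^{ih}_{k-j}-\chi_h(j)v^{ih}_{k-j}\big)\ge1-0.02\cdot\mathbf 1\{|\cos\vartheta_hj|\le0.02\}.$$

By (18), every framer must contain $[\hat z_k-0.9995,\hat z_k+0.9995]$ at late times. If its width is below $2.001$, its center is therefore within $0.001$ of $\hat z_k$.

Given a leaf $\mathsf v$ and $\varphi$, choose $k$ in the second half of the leaf's window as in the third item above. Then

$$\big|50\pi\hat z_k-N^{-2}F(\mathsf v,\varphi)\big|\le\tfrac\pi2(2e^{-5}+0.01)+0.01<0.05.$$

So $50\pi N^2$ times the center estimates $F(\mathsf v,\varphi)$ within $0.21N^2$. For a private framer this contradicts Lemma 5. ∎

Part (i) shows that Theorem 2 is sharp up to $\sqrt{\log2n}$ for fixed $\epsilon,\delta$ in this range. If also $\delta\ge e^{-n}$, then $\Lambda\le\sqrt2\,n\sqrt L/\epsilon$. By part (ii), the radius in Theorem 1 then has the optimal order in $n$, $\epsilon$ and $\delta$ for every fixed $\eta<c_2$.

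## VI. Illustrative Example

Consider a slowly drifting quantity $x_{k+1}=x_k+\mu w_k$, with $y_k=z_k=x_k$ and $\mu>0$. Averaging the last $\tau$ samples gives $\mathsf{GP}(R)\le\mu\tau+R/\sqrt\tau$. Conversely, a ramp of $\tau$ steps gives $\mathsf{GP}(R)\ge2\mu\tau$ whenever $\mu\tau^{3/2}\le R/2$. For $\delta\le\epsilon^2/1000$ and $\mu\le\rho L/(2\epsilon)$, Proposition 4 and Theorem 2 thus yield

$$\mathsf{DP}(\rho)=\Theta\big(\mu^{1/3}(\rho L/\epsilon)^{2/3}\big).$$

Compare this with adding independent bounded noise and treating it as sensor error, as in [4], [5] and the comparison design in [1]. The noise range must have length at least $\rho$, or a change in one sample would be detected with certainty. The state can drift across this whole range while the perturbed measurement stays constant. Such an observer therefore has width at least $\rho$ for every $\mu$. Its ratio to the optimum grows at least as fast as $\mu^{-1/3}$ when $\mu\to0$.

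## VII. Conclusion and Future Work

For scalar releases from LTI plants that are stabilizable from the disturbance, with $\ell_2$ adjacency and $\epsilon,\delta$ fixed in the stated range, the advantage of guaranteed privacy over differential privacy is bounded in terms of the state dimension alone. In the worst case it is a factor between $\sqrt n$ and $\sqrt{n\log2n}$ in asymptotic width. At nearly equal width it is a factor of order $n$ in adjacency radius.

The $\sqrt{\log2n}$ gap remains open, as does the sharp dependence on $\delta$ below $e^{-n}$. Our constants are not optimized, the filters may have infinite memory, and the noise is correlated across times and sensors. Finding recursive observers and noise generators with the same guarantees is a natural next step.
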